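\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\title{A Short Proof of the Characterization of the\\ Pseudo Weak Lack-of-Memory Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper, we give a short proof of Ricci's characterization of the pseudo weak lack-of-memory property through the joint law of $\min(X,Y)$ and $X-Y$. Here $X$ and $Y$ are lifetimes with continuous marginal survival functions $\bar F_1,\bar F_2$ and support $(0,\infty)$. Both implications are read from one integral identity, obtained by translating the variable of integration. The generator $h$ of the pseudo product is never differentiated and no joint density is used. For the converse we assume, as the original formula does, that the functions $h^{-1}(\bar F_i)$ have densities; in the direct implication this is part of the conclusion. We also give short proofs of Ricci's existence conditions, under the original assumptions ($\bar F_i$ and $h$ twice differentiable, $h'>0$), and of the formula for the Kendall distribution function $K(s)$, when $h$ is differentiable at $h^{-1}(s)$.
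\end{abstract}

\section{Introduction}
Marshall and Olkin (1967) studied the pairs of lifetimes $(X,Y)$ whose survival function $\bar F(x,y)=P(X>x,Y>y)$ has the weak lack-of-memory property
\begin{equation}
\bar F(x+t,y+t)=\bar F(x,y)\,\bar F(t,t),\qquad x,y,t\ge0.
\label{standard}
\end{equation}
This property can be expressed through the variables
$$U=\min(X,Y),\qquad V=X-Y.$$
Block and Basu (1974) characterized it, for absolutely continuous vectors, by the joint law of $U$ and $V$: they are independent, $U$ is exponential, and the law of $V$ is an explicit function of the marginals. Vectors with a singular part are treated in Block (1977) and in Ghurye and Marshall (1984); see also Theorem 1 in Lin et al.\ (2019).

Ricci (2024) considered the equation
\begin{equation}
\bar F(x+t,y+t)=\bar F(x,y)\otimes_h\bar F(t,t),\qquad x,y,t\ge0,
\label{pseudo}
\end{equation}
where $a\otimes_h b=h(h^{-1}(a)h^{-1}(b))$ and the generator $h$ is an increasing bijection of $[0,1]$. This is called the pseudo weak lack-of-memory property. Mulinacci and Ricci (2025) later identified its solutions with those of a Kaminsky type equation for residual lifetimes.

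Let $\bar F_1,\bar F_2$ be the marginal survival functions, let $\bar G_i=h^{-1}(\bar F_i)$ and let $g_i$ be the density of $\bar G_i$. Ricci's characterization (Proposition 4.0.2 of that paper) says that (\ref{pseudo}) holds if and only if, for some $\lambda>0$ and all $u\ge0$,
\begin{equation}
P(U\ge u,V\ge v)=
\begin{cases}
h\big(e^{-\lambda u}\bar G_1(v)\big)\Big(1-\dfrac{g_1(v)}{\lambda\bar G_1(v)}\Big), & v>0,\\[3mm]
h(e^{-\lambda u})-h\big(e^{-\lambda u}\bar G_2(-v)\big)\Big(1-\dfrac{g_2(-v)}{\lambda\bar G_2(-v)}\Big), & v\le0.
\end{cases}
\label{law}
\end{equation}
One cannot simply apply the classical result to $h^{-1}(\bar F)$, because this need not be a survival function (Ricci, 2024, Example 3.3.1). The original proof, the only one we know for general $h$, integrates the second mixed derivative of $\bar F$ over several regions, and needs the distribution of the mass on the diagonal as a preliminary result. Its converse is a separate computation, which cuts a quadrant into four pieces and uses $h'$.

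We replace these computations by the identity of Lemma \ref{key}. Its left side vanishes when (\ref{pseudo}) holds, its right side vanishes when (\ref{law}) holds, and each implication follows by passing from one side to the other. The diagonal needs no separate treatment: its mass is obtained afterwards by setting $v=0$. Since $h$ is not differentiated, the proof also covers distributions with singular mass away from the diagonal.

The underlying idea comes from discrete choice theory. There the Williams--Daly--Zachary theorem (Williams, 1977; Daly and Zachary, 1978) obtains the probability that a variable is the largest by differentiating an expected maximum with respect to a shift. S{\o}rensen and Fosgerau (2020) give a version without density or moment assumptions. We apply this idea to a minimum truncated from below. No result of those papers, or of Ricci (2024), is used in our proofs.

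Section 2 fixes the assumptions and solves (\ref{pseudo}). Section 3 proves the characterization, which is the main result. Sections 4 and 5 give short proofs of two other general results of Ricci (2024), the existence conditions and the formula for the Kendall distribution function. Section 6 concludes.

\section{Preliminaries}
\subsection{Assumptions and Notation}
Throughout, $X$ and $Y$ are positive random variables with continuous marginal distributions of support $(0,\infty)$. This includes the setting of Ricci (2024), where the marginals are absolutely continuous. In particular, $\bar F$ is continuous. The generator $h$ is arbitrary unless stated otherwise. For $\lambda>0$ we put
$$\psi(t)=h(e^{-\lambda t}),\qquad \rho_i(v)=-\frac1\lambda\log\bar G_i(v),\qquad t,v\ge0,\quad i=1,2.$$
The function $\psi$ is continuous and positive, and decreases from $1$ to $0$. Each $\rho_i$ is an increasing bijection of $[0,\infty)$, and
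$$h\big(e^{-\lambda u}\bar G_i(v)\big)=\psi(u+\rho_i(v)).$$
If $\bar G_i$ has a density $g_i$, then $\rho_i$ is locally absolutely continuous, and we write $\rho_i'$ for its density $g_i/(\lambda\bar G_i)$. Right and left derivatives are denoted by $D^+$ and $D^-$.

\subsection{Solutions of the Functional Equation}
The following reduction is that of Marshall and Olkin (1967), as adapted in Ricci (2024).

\begin{lemma}\label{solution}
Equation (\ref{pseudo}) holds if and only if, for some $\lambda>0$,
\begin{equation}
\bar F(u+v,u)=\psi(u+\rho_1(v)),\qquad \bar F(u,u+v)=\psi(u+\rho_2(v)),\qquad u,v\ge0.
\label{form}
\end{equation}
\end{lemma}
\begin{proof}
Equation (\ref{pseudo}) says that $\bar G=h^{-1}(\bar F)$ satisfies (\ref{standard}). In that case $t\mapsto\bar G(t,t)$ is continuous, multiplicative and decreases from $1$ to $0$, so it equals $e^{-\lambda t}$ with $\lambda>0$. Hence $\bar G(u+v,u)=e^{-\lambda u}\bar G_1(v)$ and $\bar G(u,u+v)=e^{-\lambda u}\bar G_2(v)$, which is (\ref{form}). Conversely, a function $\bar G$ of this form satisfies (\ref{standard}).
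\end{proof}

\section{Characterization of the Pseudo Weak Case}
\subsection{An Integral Identity}
\begin{lemma}\label{key}
Suppose that $P(U>t)=\psi(t)$ for all $t\ge0$. Then, for $0\le v\le x$,
\begin{equation}
\int_x^\infty\big[\bar F(t,t-v)-\psi(t-v+\rho_1(v))\big]\,dt
=\int_0^vP(U\ge x-w,\,V>w)\,dw-\int_{x-v+\rho_1(v)}^{x}\psi(t)\,dt .
\label{identity}
\end{equation}
\end{lemma}
\begin{proof}
Since $U=Y$ when $V>0$, the substitution $t=Y+w$ gives, for every outcome,
$$\int_x^\infty\mathbf 1\{X>t,\ t-v<Y\le t\}\,dt=\int_0^v\mathbf 1\{U\ge x-w,\ V>w\}\,dw .$$
Taking expectations and using $\bar F(t,t)=\psi(t)$, we get
$$\int_x^\infty\big[\bar F(t,t-v)-\psi(t)\big]\,dt=\int_0^vP(U\ge x-w,\,V>w)\,dw .$$
Since $\psi$ vanishes at infinity, $\int_x^\infty[\psi(t-a)-\psi(t)]\,dt=\int_{x-a}^x\psi(t)\,dt$ for every real $a\le x$. Subtract this equality, with $a=v-\rho_1(v)$, from the previous one.
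\end{proof}

\subsection{The Characterization}
\begin{proposition}\label{main}
Let $X,Y$ be as in Section 2.1 and let $h$ be any generator.
\begin{enumerate}
\item Suppose that (\ref{pseudo}) holds, and let $\lambda$ be as in (\ref{form}). Then $\bar G_1$ and $\bar G_2$ are absolutely continuous and have one-sided derivatives everywhere. Formula (\ref{law}) holds for all $u\ge0$ and all $v\in\mathbb R$, with $g_1=-D^-\bar G_1$ and $g_2=-D^+\bar G_2$.
\item Suppose that $\bar G_1,\bar G_2$ have densities $g_1,g_2$ and that, for some $\lambda>0$, formula (\ref{law}) holds for all $u\ge0$ and all $v$ outside a fixed Lebesgue null set. Then (\ref{pseudo}) holds.
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{1.} By (\ref{form}), $P(U>t)=\psi(t)$ and the left side of (\ref{identity}) is zero. Thus
\begin{equation}
\int_0^vP(U\ge x-w,\,V>w)\,dw=\int_{x-v+\rho_1(v)}^{x}\psi(t)\,dt,\qquad 0\le v\le x.
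\label{balance}
\end{equation}
The left side is non-decreasing in $v$, hence so is $v-\rho_1(v)$. As $\rho_1$ is increasing, it is $1$-Lipschitz, and $\bar G_1$ is absolutely continuous.

Now differentiate (\ref{balance}) in $v$, at a point where $u=x-v>0$. Since $U$ has no atoms, the integrand on the left tends to $P(U\ge u,V>v)$ as $w\downarrow v$ and to $P(U\ge u,V\ge v)$ as $w\uparrow v$. When $v$ moves to $v+\varepsilon$, the right side changes by $[\varepsilon-\rho_1(v+\varepsilon)+\rho_1(v)]\,\psi(\xi)$, where $\xi\to u+\rho_1(v)$ as $\varepsilon\to0$. Since $\psi$ is continuous and positive, $\rho_1$ has one-sided derivatives, and
\begin{align}
P(U\ge u,V>v)&=\big(1-D^+\rho_1(v)\big)\,\psi(u+\rho_1(v)),\qquad v\ge0,\label{right}\\
P(U\ge u,V\ge v)&=\big(1-D^-\rho_1(v)\big)\,\psi(u+\rho_1(v)),\qquad v>0.\label{left}
\end{align}
These formulas extend to $u=0$ by continuity. Exchanging $X$ and $Y$, they also hold with $-V,\rho_2$ in place of $V,\rho_1$. The first line of (\ref{law}) is (\ref{left}), and the second is (\ref{right}) for $-V$, subtracted from $P(U\ge u)=\psi(u)$.

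\smallskip
\textit{2.} Using the second line of (\ref{law}) at $u$ and at $0$, we have, for almost every $w>0$,
$$\big|P(U\ge u,V\ge-w)-\psi(u)\big|\le|1-\rho_2'(w)|\,\psi(\rho_2(w))=P(V<-w).$$
Letting $w\to\infty$ gives $P(U\ge u)=\psi(u)$. As $\psi$ is continuous, Lemma \ref{key} applies. Moreover, since $V$ has at most countably many atoms, (\ref{law}) now says that
$$P(U\ge u,V>w)=(1-\rho_1'(w))\,\psi(u+\rho_1(w))$$
for almost every $w>0$ and all $u\ge0$, and that the same holds for $-V,\rho_2$.

Insert this in (\ref{identity}). The first integral on the right becomes $\int_0^v(1-\rho_1'(w))\,\psi(x-w+\rho_1(w))\,dw$, and the substitution $t=x-w+\rho_1(w)$ turns it into the second. So the left side of (\ref{identity}) is zero for every $x\ge v$, and its continuous integrand vanishes for all $t\ge v$. This is the first half of (\ref{form}). The second half follows by exchanging $X$ and $Y$, and Lemma \ref{solution} gives (\ref{pseudo}).
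\end{proof}

\begin{remark}
Proposition \ref{main} contains Ricci's statement under either reading of $g_i$. If $g_i$ is any density of $\bar G_i$, then (\ref{pseudo}) is equivalent to (\ref{law}) for almost every $v$. If $\bar G_i$ is differentiable everywhere, then, being monotone, it is absolutely continuous, and (\ref{pseudo}) is equivalent to (\ref{law}) for every $v$, with $g_i=-\bar G_i'$. For $h=\mathrm{id}$, the existence of densities and of right derivatives is classical, see Theorem 1 in Lin et al.\ (2019).
\end{remark}

\subsection{Consequences and an Example}
The description of the diagonal mass and the independence of $U$ and the sign of $V$ (Ricci, 2024, Propositions 3.3.2 and 4.0.1) now follow without smoothness assumptions.

\begin{corollary}\label{diagonal}
Suppose that (\ref{pseudo}) holds and put $g_i(0)=-D^+\bar G_i(0)$. Then $U$ is independent of the sign of $V$, and
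$$P(X=Y\ge u)=h(e^{-\lambda u})\left(\frac{g_1(0)+g_2(0)}{\lambda}-1\right),\qquad u\ge0.$$
\end{corollary}
\begin{proof}
At $v=0$, formula (\ref{right}) and its analogue for $-V$ give
$$P(U\ge u,V>0)=\psi(u)\Big(1-\frac{g_1(0)}\lambda\Big),\qquad P(U\ge u,V<0)=\psi(u)\Big(1-\frac{g_2(0)}\lambda\Big).$$
Subtracting both from $P(U\ge u)=\psi(u)$ gives the formula. All three probabilities are constant multiples of $\psi(u)$, which proves independence.
\end{proof}

\begin{example}
Let $h(z)=\max(z^2,z/e)$ and $\varphi(t)=h(e^{-t})=\max(e^{-2t},e^{-t-1})$. Since $\varphi$ is convex, $\bar F(x,y)=\varphi(x+y)$ is a survival function. It satisfies (\ref{form}) with $\lambda=2$ and $\bar G_i(v)=e^{-v}$. The derivative $\varphi'$ jumps by $e^{-2}$ at $1$, so the segment $x+y=1$ carries mass $e^{-2}$, which is missed by integrating the pointwise mixed derivative. Proposition \ref{main} still applies, and gives $P(U\ge u,V\ge v)=\frac12\varphi(2u+v)$ for $v>0$.
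\end{example}

\section{Existence in the Pseudo Weak Case}
So far $\bar F$ was assumed to be a survival function. We now start from $\bar F_1,\bar F_2,h,\lambda$ and define $\bar F$ by (\ref{form}). The next result is Proposition 3.3.1 in Ricci (2024). We prove it by the standard test of monotonicity of a first partial derivative, which requires no integration.

\begin{proposition}
Let $\bar F_1,\bar F_2$ be twice differentiable survival functions on $[0,\infty)$ of distributions with support $(0,\infty)$, and let $f_i=-\bar F_i'$. Let $h$ be twice differentiable, with $h'>0$ on $[0,1]$. Then the function $\bar F$ defined by (\ref{form}) is a survival function if and only if
$$\frac{\partial^2\bar F}{\partial x\,\partial y}(x,y)\ge0\quad\text{for all }x,y\ge0,\ x\ne y,\qquad\text{and}\qquad\lambda\le\frac{f_1(0)+f_2(0)}{h'(1)}.$$
In that case $P(X=Y)=\frac{f_1(0)+f_2(0)}{\lambda h'(1)}-1$.
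\end{proposition}
\begin{proof}
The function $\bar F$ is continuous, equals $1$ at the origin and tends to $0$ in each argument. So it is a survival function exactly when it gives non-negative mass to rectangles, that is, when $x\mapsto\bar F(x,y')-\bar F(x,y)$ is non-decreasing for all $y<y'$. This map is continuous, and differentiable except possibly at $y$ and $y'$. The condition therefore says that, for every $x$, the function
$$y\mapsto\frac{\partial\bar F}{\partial x}(x,y)=
\begin{cases}
-h'\big(e^{-\lambda y}\bar G_1(x-y)\big)\,e^{-\lambda y}g_1(x-y), & y<x,\\
h'\big(e^{-\lambda x}\bar G_2(y-x)\big)\,e^{-\lambda x}\big(g_2(y-x)-\lambda\bar G_2(y-x)\big), & y>x,
\end{cases}$$
is non-decreasing on $[0,\infty)\setminus\{x\}$. Equivalently, its derivative is non-negative on each side of $x$ and, for $x>0$, so is its jump at $x$. The jump equals $h'(e^{-\lambda x})e^{-\lambda x}\big(g_1(0)+g_2(0)-\lambda\big)$, and $g_i(0)=f_i(0)/h'(1)$. This gives the two conditions. The value of $P(X=Y)$ is Corollary \ref{diagonal} at $u=0$.
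\end{proof}

\section{Dependence Structure}
Formula (\ref{left}) also yields the Kendall distribution function $K(s)=P(\bar F(X,Y)\le s)$, computed in Proposition 5.1.1 of Ricci (2024). Differentiability of $h$ is needed only at the point where $h'$ appears.

\begin{proposition}
Suppose that (\ref{pseudo}) holds. Let $0<s<1$ and let $h$ be differentiable at $z=h^{-1}(s)$. Then
$$K(s)=s-z\,h'(z)\left[2\log z+\frac{J_1(z)+J_2(z)}{\lambda}\right],\qquad J_i(z)=\int_0^{\bar G_i^{-1}(z)}\frac{g_i^2(v)}{\bar G_i^2(v)}\,dv .$$
\end{proposition}
\begin{proof}
Let $W=\rho_1(V)$ if $V\ge0$ and $W=\rho_2(-V)$ otherwise, so that $\bar F(X,Y)=\psi(U+W)$. With $t=-\lambda^{-1}\log z$ we have $s=\psi(t)=P(U\ge t)$, and hence
$$K(s)=s+P(U<t\le U+W).$$
By (\ref{left}) and its analogue for $-V$, for $u\ge0$ and $w>0$,
$$P(U\ge u,W\ge w)=q(w)\,\psi(u+w),\qquad q(w)=\sum_{i=1}^2\big[1-(D^-\rho_i)(\rho_i^{-1}(w))\big]\in[0,2].$$
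Therefore, for $0<\delta<t$,
$$\int_0^{t-\delta}P(t-\delta\le U+w<t,\ W\ge w)\,dw=\big[\psi(t-\delta)-\psi(t)\big]\int_0^{t-\delta}q(w)\,dw .$$
The left side is the expected length of $[t-U-\delta,\,t-U)\cap(0,\min(t-\delta,W)]$. Divided by $\delta$, this length is at most $1$ and, since $U>0$, it tends to $\mathbf 1\{U<t\le U+W\}$ as $\delta\downarrow0$. Bounded convergence gives
$$P(U<t\le U+W)=-\psi'(t)\int_0^tq(w)\,dw.$$
Finally, $-\psi'(t)=\lambda zh'(z)$, and the substitutions $w=\rho_i(v)$ give $\int_0^tq(w)\,dw=2t-(J_1(z)+J_2(z))/\lambda^2$.
\end{proof}

\section{Conclusions}
The pseudo weak lack-of-memory property and formula (\ref{law}) express the vanishing of the two sides of the identity (\ref{identity}). This proves Ricci's characterization for every generator, for continuous marginals with support $(0,\infty)$ and, in the converse, with densities for $\bar G_1$ and $\bar G_2$. The mass on the diagonal is a corollary of the characterization, and so is the Kendall distribution function wherever the generator is differentiable. For twice differentiable marginals and generator, with $h'>0$, the existence conditions reduce to the monotonicity of one partial derivative.

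\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Block, H. W. (1977). A characterization of a bivariate exponential distribution. \emph{Annals of Statistics} 5, 808--812.
\item Block, H. W. and Basu, A. P. (1974). A continuous bivariate exponential extension. \emph{Journal of the American Statistical Association} 69, 1031--1037.
\item Daly, A. and Zachary, S. (1978). Improved multiple choice models. In D. Hensher and Q. Dalvi (eds.), \emph{Determinants of Travel Choice}. Saxon House.
\item Ghurye, S. G. and Marshall, A. W. (1984). Shock processes with aftereffects and multivariate lack of memory. \emph{Journal of Applied Probability} 21, 786--801.
\item Lin, G. D., Dou, X. and Kuriki, S. (2019). The bivariate lack-of-memory distributions. \emph{Sankhy\=a A} 81, 273--297.
\item Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. \emph{Journal of the American Statistical Association} 62, 30--44.
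\item Mulinacci, S. and Ricci, M. (2025). Kaminsky type functional equations and bivariate residual lifetimes distributions. arXiv:2508.05079.
\item Ricci, M. (2024). A generalization of bivariate lack-of-memory properties. arXiv:2401.11457.
\item S{\o}rensen, J. R.-V. and Fosgerau, M. (2020). How McFadden met Rockafellar and learnt to do more with less. Discussion Paper 20-01, Department of Economics, University of Copenhagen.
\item Williams, H. C. W. L. (1977). On the formation of travel demand models and economic evaluation measures of user benefit. \emph{Environment and Planning A} 9, 285--344.
\end{list}
\end{document}
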